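# DIVERGENCE OF THE LIKELIHOOD RATIO AND ASYMPTOTIC NORMALITY IN OVERFITTED MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

A mixture with $H$ components is fitted by maximum likelihood to data from a mixture with $K<H$ components. Under smoothness, strong identifiability, integrability and entropy conditions, which do not include compactness of the parameter space, we prove that the estimator is asymptotically normal if and only if the likelihood ratio diverges. Both happen exactly when the $\chi^2$ divergences of the admissible components from the true density are unbounded, and exactly when Fukumizu's tangent cone condition holds. In that case the redundant components receive total weight $o_p(n^{-1/2})$, and the other $K$ have the same first-order expansion as the estimator that knows $K$. Likelihood ratio tests of smooth hypotheses on these $K$ components have the usual chi-square limit. The conditions are verified for all regular one-parameter exponential families with infinite support, and for normal and Student location mixtures in every dimension. All limits are taken with $H$ and the true distribution fixed.

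*AMS subject classifications.* Primary 62F12; secondary 62F05, 62H30.

*Key words and phrases.* Likelihood ratio, finite mixture, unidentifiability, oracle property, Wilks' theorem.

## 1. Introduction.

Two facts underlie likelihood inference in a regular model: the likelihood ratio (LR) is bounded in probability, and the maximum likelihood estimator (MLE) is asymptotically normal. A mixture with redundant components is unidentifiable, and neither fact can be taken for granted. We show that, in a broad class of such models, exactly one of the two survives.

Most of the existing theory uses a compact parameter space. Under integrability conditions the LR then has a nonstandard finite limit [Dacunha-Castelle and Gassiat (1999), Liu and Shao (2003)]. The usual bounds for estimating the mixing measure are of order $n^{-1/4}$ up to logarithms [Chen (1995), Ho and Nguyen (2016)], with refinements for individual atoms [Manole and Ho (2022)]. Le, Pham, Rinaldo and Ho (2026) obtain weak limits for the overfitted MLE in a regime where the fitted density converges at the root-$n$ rate, and Zhang and Volgushev (2026) study the adaptivity of the nonparametric MLE to finite mixtures. Redundant components can be removed by order selection [Heinrich and Kahn (2018)] or emptied by a suitable prior [Rousseau and Mengersen (2011)].

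Without compactness the LR may diverge, as Hartigan (1985) found for normal mixtures. For one against two univariate components, the divergence and the drift of the maximizing component have been analyzed in detail [Bickel and Chernoff (1993), Liu, Pasarica and Shao (2003), Liu and Shao (2004), Azaïs, Gassiat and Mercadier (2006)]. Fukumizu (2003) isolated a general sufficient condition: the tangent cone contains unit scores that tend to zero in probability. This leaves open whether the condition is necessary, and what divergence does to the estimator.

We answer both questions for mixtures satisfying the conditions M of Section 2.1, for any fixed $K<H$. Theorem 1 shows that Fukumizu's condition is necessary as well as sufficient, and that it is equivalent to asymptotic normality of the MLE. When it holds, the unpenalized MLE agrees to first order with the MLE that is told the true order. Theorem 2 shows that Wilks' theorem then holds for smooth hypotheses on the $K$ heaviest components, although both maximized likelihood ratios diverge. For example, the unrestricted MLE of an overfitted normal location mixture in $\mathbb R^d$ is asymptotically normal, whereas the MLE restricted to a fixed large ball is not.

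The reason is a competition for components. A redundant component that stays at bounded $\chi^2$ distance from the truth gains only $O_p(1)$ in log likelihood. By the argument of Hartigan and Fukumizu, it could gain an arbitrarily large amount by moving away. The main work is to prove that components which have moved away interact with the others only through a term $o_p(1)$. This requires no knowledge of the order of the LR.

## 2. Divergence and asymptotic normality.

### 2.1. *Preliminaries.*

Let $\{g_a\mid a\in A\}$ be probability densities on a $\sigma$-finite space $(\mathcal Z,\mathcal B,\mu)$, where $A$ is a connected, locally compact, separable metric space. For a finite measure $G$ on $A$, write $|G|$ for its mass and $f_G=\int g_a\,dG(a)$. Let $\mathcal G_H$ be the set of probability measures supported on at most $H$ points.

The true measure is $G_0=\sum_{k=1}^Kp_k^0\delta_{a_k^0}$, with distinct atoms and positive weights. The atoms have disjoint neighborhoods $U_k$, identified with closed balls of $\mathbb R^d$ centered at $a_k^0$, and $U=\bigcup_kU_k$. We assume $f_0=f_{G_0}>0$. The sample $Z_1,\dots,Z_n$ is i.i.d. with law $P=f_0\mu$ and has empirical measure $P_n$. We write $\nu_n=\sqrt n(P_n-P)$, $\|\cdot\|$ for the $L^2(P)$ norm, and $L^{2+}=\bigcup_{q>2}L^q(P)$. The LR is

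$$\Lambda_{n,H}=\sup_{G\in\mathcal G_H}L_n(G),\qquad L_n(G)=\sum_{i=1}^n\log\frac{f_G(Z_i)}{f_0(Z_i)}.$$

An *MLE* is any estimator $\hat G_n\in\mathcal G_H$ with $L_n(\hat G_n)\ge\Lambda_{n,H}-o_p(1)$. Put

$$r_a=g_a/f_0,\qquad \chi(a)=\|r_a\|\in[1,\infty],\qquad \chi_T(a)^2=P[r_a(r_a\wedge T)].$$

Thus $\chi(a)^2-1$ is the $\chi^2$ divergence of $g_a$ from $f_0$, and $\chi_T$ is a truncated version of $\chi$.

**CONDITIONS ON THE MIXTURE (M).**

1. For every $z$, the map $a\mapsto g_a(z)$ is continuous and, if $A$ is not compact, vanishes at infinity. Also $P\log\sup_ar_a<\infty$.
2. Every $a$ with $\chi(a)<\infty$ has a neighborhood $V$ with $\sup_{b\in V}r_b\in L^{2+}$.
3. On $U$, the map $a\mapsto r_a(z)$ is of class $C^3$, and its derivatives of order at most three are dominated by a function in $L^{2+}$. For any $m\le H$ distinct points $b_1,\dots,b_m\notin\operatorname{supp}G_0$, the functions $\partial^\alpha r_{a_k^0}$ $(|\alpha|\le2,\ k\le K)$ and $r_{b_1},\dots,r_{b_m}$ are linearly independent in $L^1(P)$.
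4. The class $\{pg_a\mid p>0,\ a\in A\}$ is VC-subgraph. For every $\eta>0$ there is $C_\eta$ such that
$$\Big\|\sup_{a:\,\chi_T(a)\le R}(r_a\wedge T)\Big\|\le\exp(C_\eta R^\eta)\qquad(T\ge1,\ R\ge2).$$

M1 is a consistency condition of Wald's type, and M3 is a form of Chen's (1995) strong identifiability. Components with $\chi(a)=\infty$ are allowed. In all the examples of Section 3, the norm in M4 grows at most polynomially in $R$.

Near $G_0$, the $K$-component model is written $G_\theta$, with $\theta=(p_1,\dots,p_{K-1},a_1,\dots,a_K)$ and true value $\theta_0$. By M3 its Fisher information $I$ is nonsingular, and

$$L_n(G_{\theta_0+t/\sqrt n})=t^\top\Delta_n-\tfrac12t^\top It+o_p(1),\qquad \Delta_n\rightsquigarrow N(0,I),\tag{1}$$

uniformly for bounded $t$, where $\Delta_n$ is the normalized sum of the scores.

### 2.2. *The dichotomy.*

A *test function* is a bounded continuous function on $A$ that is differentiable at each $a_k^0$. We call $\hat G_n$ *asymptotically normal* if, for every test function $h$, the variable $\sqrt n\int h\,d(\hat G_n-G_0)$ has a normal limit law, possibly degenerate.

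We say that $\hat G_n$ has the *oracle property* if, with probability tending to one,

$$\hat G_n=(1-|N_n|)G_{\hat\theta_n}+N_n,$$

where the measure $N_n$ has exactly $H-K$ atoms and

$$\sqrt n(\hat\theta_n-\theta_0)=I^{-1}\Delta_n+o_p(1),\qquad |N_n|=o_p(n^{-1/2}),\qquad \min_{a\in\operatorname{supp}N_n}\chi(a)\overset{p}{\to}\infty.\tag{2}$$

For $1<\chi(a)<\infty$, let $v_a=(r_a-1)/\|r_a-1\|$. These are the unit scores of the submodels $(1-\varepsilon)f_0+\varepsilon g_a$.

**THEOREM 1.** *Let $H>K$, assume* M, *and let $\hat G_n$ be an MLE. The following are equivalent.*

(a) $\sup_{a\in A}\chi(a)=\infty$.

(b) *Some sequence of scores $v_a$ tends to zero in $P$-probability.*

(c) *$\Lambda_{n,H}\to\infty$ in probability.*

(d) *$\hat G_n$ is asymptotically normal.*

(e) *$\hat G_n$ has the oracle property.*

*If they hold, then also $\Lambda_{n,H}-\Lambda_{n,H-1}\to\infty$ in probability. If they fail, then $\Lambda_{n,H}=O_p(1)$, and for some test function $h$ no subsequence of $\sqrt n\int h\,d(\hat G_n-G_0)$ has a normal limit.*

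**REMARK.** The implication (b)$\Rightarrow$(c) is the mixture case of Theorem 1 of Fukumizu (2003). The oracle property is pointwise, as for Hodges' estimator. By contiguity, (2) persists under $(1-\beta/\sqrt n)G_0+(\beta/\sqrt n)\delta_b$ when $\chi(b)<\infty$, so the MLE overlooks a real component of weight $\beta/\sqrt n$.

For $\mathcal H\subset\mathcal G_K$, let $\mathcal G_H(\mathcal H)$ consist of those $G\in\mathcal G_H$ whose $K$ heaviest atoms, after normalization, form an element of $\mathcal H$ for some way of breaking ties. If $G$ has fewer than $K$ atoms, all are kept. In particular $\mathcal G_H(\mathcal G_K)=\mathcal G_H$.

**THEOREM 2.** *Let $H>K$, and assume* M *and* (a). *Suppose that $G_0\in\mathcal H$ and that $\{\theta\mid G_\theta\in\mathcal H\}$ is, near $\theta_0$, a $C^1$ submanifold of codimension $m\ge1$. Then*

$$2\Big\{\Lambda_{n,H}-\sup_{G\in\mathcal G_H(\mathcal H)}L_n(G)\Big\}\rightsquigarrow\chi^2_m.$$

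### 2.3. *Escape of the redundant components.*

It is convenient to drop the constraint $|G|=1$. Put

$$u_G=f_G/f_0-1,\qquad \ell_n(G)=nP_n\log(1+u_G)-nPu_G.$$

For a probability measure $G$ and $c>0$,

$$\ell_n(cG)=L_n(G)+n(\log c-c+1)\le L_n(G).\tag{3}$$

Hence a near maximizer of $L_n$ on $\mathcal G_H(\mathcal H)$ nearly maximizes $\ell_n$ over all positive multiples of elements of $\mathcal G_H(\mathcal H)$. We call these multiples *admissible*.

We next recall the argument of Hartigan (1985) and Fukumizu (2003). By Lemma 1 in the Appendix, $\chi$ is continuous. Since $A$ is connected, (a) gives points at which $\chi$ is finite and arbitrarily large. As $P|v_a|\le2(\chi(a)^2-1)^{-1/2}$, this proves (a)$\Rightarrow$(b). The scores in (b) tend weakly to zero in $L^2(P)$, so a subsequence has pairwise correlations at most $1/2$.

For $a\notin\operatorname{supp}G_0$ with $\chi(a)<\infty$, let

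$$G_n^a=(1-\varepsilon_n)G_0+\varepsilon_n\delta_a,\qquad \varepsilon_n=\frac{(\nu_nv_a)_+}{\sqrt n\,\|r_a-1\|}.$$

Then $L_n(G_n^a)=\frac12(\nu_nv_a)_+^2+o_p(1)$. By the central limit theorem and Slepian's inequality, for any $M,\epsilon>0$ there is a finite set $B$ of such points with

$$\liminf_{n\to\infty}\operatorname{Prob}\Big(\max_{a\in B}L_n(G_n^a)>M\Big)>1-\epsilon.\tag{4}$$

A single component $a$ with weight $p\in(0,1]$ will be described by

$$w_{p,a}=\frac{pr_a}{1+pr_a},\qquad \kappa(p,a)^2=P\frac{r_a^2}{1+pr_a},\qquad y(p,a)=\sqrt n\,p\,\kappa(p,a).$$

Using $Pr_a=1$ and Jensen's inequality, and omitting the arguments, we have

$$y^2=np-nPw,\qquad nPw^2\le y^2,\qquad \tfrac12\le\kappa^2\le1/p.\tag{5}$$

Moreover, $y$ is continuous and strictly increasing in $p$, and tends to zero with $p$.

**PROPOSITION 1.** *Let $H\ge K$, assume* M *and* (a), *and let $G_0\in\mathcal H\subset\mathcal G_K$. Suppose that $G_n$ maximizes $L_n$ on $\mathcal G_H(\mathcal H)$ up to $o_p(1)$. Let $N_n$ be the part of $G_n$ outside its $K$ heaviest atoms.*

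(i) *With probability tending to one, $N_n$ has $H-K$ atoms and $G_n=(1-|N_n|)G_{\theta_n}+N_n$. Here $\theta_n-\theta_0=O_p(n^{-1/2})$, $|N_n|=o_p(n^{-1/2})$, and $\chi\to\infty$ in probability at all atoms of $N_n$.*

(ii) *If $G_n'$ are random finite measures with $|u_{G_n'}|\le O_p(n^{-1/2})F'$ for a fixed $F'\in L^{2+}$, then*

$$\ell_n(G_n'+N_n)=\ell_n(G_0+N_n)+\ell_n(G_n')+o_p(1).\tag{6}$$

**PROOF.** Each assertion says that some sequence is $o_p(1)$ or $O_p(1)$. It therefore suffices, given a subsequence and $\epsilon>0$, to prove it along a further subsequence on events of probability at least $1-\epsilon$.

*Step 1. A gap between inner and outer atoms.* List the values of $\chi$ at the atoms of $G_n$ as a vector in the compact space $[1,\infty]^H$, padding with ones. Pass to a subsequence along which this vector converges in law. Choose $R>\max_U\chi$ so that the limit has a coordinate in $[R,\infty)$ with probability less than $\epsilon$. The portmanteau theorem and a diagonal argument give $R_n\to\infty$ such that the event

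$$\Omega_n=\{\text{no atom of }G_n\text{ has }\chi\in[R,R_n]\}$$

has probability at least $1-\epsilon$ for large $n$. All stochastic orders below are taken on $\Omega_n$.

Write $G_n=G^{\rm in}+N$, where the inner part $G^{\rm in}$ contains the atoms with $\chi<R$, and $N=\sum_jp_j\delta_{a_j}$ is the outer part. Set

$$u=u_{G^{\rm in}},\qquad \delta=\|u\|,\qquad D=\sqrt n\,\delta,\qquad \phi=f_N/f_0,\qquad W=\frac{\phi}{1+\phi}.$$

By Lemma 1, $G_n$ is consistent. Hence $|N|=o_p(1)$. Also $\delta=o_p(1)$, because $a\mapsto r_a\in L^2(P)$ is bounded and continuous on $\{\chi\le R\}$. With probability tending to one, each $U_k$ contains an atom of weight at least $p_k^0/(2H)$. Then $N$ has at most $H-K$ atoms, none of them among the $K$ heaviest. Lemma 2 gives $q>2$ and a fixed $F\in L^q(P)$ with $|u|\le\delta F$.

*Step 2. Bounds for the outer atoms.* We prove that, for each fixed nonnegative $F'\in L^{2+}$,

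$$\sqrt n\,|N|+\sqrt n\,P_n(F'W)=o_p(1)(1+D).\tag{7}$$

Fix an outer atom $a_j$. For $n\ge2$, let $p'$ solve $y(p',a_j)=1$. By (5), $p'\le\sqrt{2/n}$. Put $p=\max(p_j/2,p')$, and evaluate $w,\kappa,y$ at $(p,a_j)$. Then $y\ge1$, and Lemma 1 gives $\kappa\to\infty$ in probability.

Suppose $y>1$, so that $p=p_j/2$, and write $r=r_{a_j}$. Halving the weight of $a_j$ is admissible. All weights are nonnegative, so $\phi-pr\ge pr$. With probability tending to one, therefore,

$$-1\le\ell_n(G_n)-\ell_n(G_n-p\delta_{a_j})\le nP_n\frac{pr}{1+u+pr}-np,$$

where $0/0=0$. The fraction is at most $1$, and it is at most $(1+2|u|)w$ where $|u|\le1/2$. By (5) and Markov's inequality for $P_n$,

$$y^2\le1+n(P_n-P)w+2D\sqrt n\,P_n(Fw)+n(2\delta)^qP_nF^q.$$

The last term is $o_p(1)D^2$. Fix $\eta\in(0,1)$. Lemma 3 and $\kappa\to\infty$ now give

$$\tfrac34y^2\le O_p(1)\kappa^\eta+o_p(1)D(y+\kappa^\eta)+o_p(1)D^2,$$

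and hence

$$y\le O_p(1)\kappa^\eta+o_p(1)D.\tag{8}$$

This bound is trivial if $y=1$.

Let $F'\in L^{q'}(P)$ with $q'>2$, and choose $\eta<\gamma'=1-2/q'$. By (8) and Lemma 3,

$$\sqrt n\,p+\sqrt n\,P_n(F'w)\le y\kappa^{-1}+O_p(1)(y+\kappa^\eta)\kappa^{-\gamma'}=o_p(1)(1+D).$$

Since $p_j\le2p$, $w_{p_j,a_j}\le2w$ and $W\le\sum_jw_{p_j,a_j}$, summation over the outer atoms proves (7).

*Step 3. Bounds for the inner part.* The measure $G_0+N$ is admissible, so

$$-o_p(1)\le\ell_n(G_n)-\ell_n(G_0+N)=nP_n\log\{1+u(1-W)\}-nPu.$$

We may suppose $\delta>0$, and put $s=u/\delta$. We use $\log(1+x)\le x-\frac14(x^2\wedge1)$ together with

$$\{u(1-W)\}^2\wedge1\ge\delta^2\big(s^2-2F^2W-F^2\mathbf 1_{\{\delta F>1\}}\big).$$

Lemma 2 gives $\nu_ns=O_p(1)$ and $P_ns^2=1+o_p(1)$. By (7), $P_nW=o_p(1)$, so $P_n(F^2W)=o_p(1)$ by Hölder's inequality. Also $P_n(F^2\mathbf 1_{\{\delta F>1\}})\le\delta^{q-2}P_nF^q=o_p(1)$. Bounding $nP_n(|u|W)$ by (7), we obtain

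$$-o_p(1)\le\ell_n(G_n)-\ell_n(G_0+N)\le O_p(1)D-\big(\tfrac14-o_p(1)\big)D^2.$$

It follows that

$$D=O_p(1),\qquad \ell_n(G_n)-\ell_n(G_0+N)=O_p(1).\tag{9}$$

In particular, the left side of (7) is $o_p(1)$.

*Step 4. Decoupling.* Let $u'=u_{G_n'}$ be as in (ii). Since $F'\in L^2(P)$, we have $\max_i|u'(Z_i)|=o_p(1)$. Now

$$\ell_n(G_n'+N)-\ell_n(G_0+N)-\ell_n(G_n')=nP_n\log\Big(1-\frac{u'W}{1+u'}\Big).$$

The right side is $O_p(1)\sqrt n\,P_n(F'W)=o_p(1)$. This proves (6) with $N$ in place of $N_n$.

*Step 5. All redundant atoms are outer.* Suppose that $N$ has fewer than $H-K$ atoms. For any fixed finite set $B$ as in (4), the measures $G_n^a+N$, $a\in B$, are then admissible with probability tending to one. By M2, Step 4 applies to them, and so

$$\max_{a\in B}L_n(G_n^a)\le\ell_n(G_n)-\ell_n(G_0+N)+o_p(1).$$

The difference on the right does not depend on $B$ and is tight by (9). By (4), the probability that $\Omega_n$ occurs and $N$ has fewer than $H-K$ atoms must tend to zero.

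Thus $G^{\rm in}$ has exactly $K$ atoms, one in each $U_k$, and $N=N_n$. Write $G^{\rm in}=(1-|N|)G_{\theta_n}$. Then $\theta_n\to\theta_0$ in probability, and $\|u_{G_{\theta_n}}\|=O_p(n^{-1/2})$ by (7) and (9). Nonsingularity of $I$ gives $\theta_n-\theta_0=O_p(n^{-1/2})$. $\square$

### 2.4. *Proofs of the theorems.*

In the setting of Proposition 1, (3) and (6) give

$$L_n(G_n)=\ell_n(G_0+N_n)+L_n(G_{\theta_n})+o_p(1).\tag{10}$$

If $\theta_n'=\theta_0+O_p(n^{-1/2})$ and $G_{\theta_n'}\in\mathcal H$, comparison with the admissible measure $G_{\theta_n'}+N_n$ yields

$$L_n(G_{\theta_n})\ge L_n(G_{\theta_n'})-o_p(1).\tag{11}$$

**PROOF OF THEOREM 1.** Assume (a). We have already proved (b). Apply Proposition 1 with $\mathcal H=\mathcal G_K$, and take $\theta_n'=\theta_0+I^{-1}\Delta_n/\sqrt n$ in (11). Together with (1), this proves (e). The delta method gives (e)$\Rightarrow$(d).

Next apply Proposition 1 with $H-1$ components. By (10), $\Lambda_{n,H-1}=\ell_n(G_0+N_n)+O_p(1)$. By (6), for every finite $B$ as in (4),

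$$\Lambda_{n,H}\ge\ell_n(G_0+N_n)+\max_{a\in B}L_n(G_n^a)-o_p(1).$$

Hence $\Lambda_{n,H}-\Lambda_{n,H-1}\to\infty$ in probability. Since $\Lambda_{n,H-1}\ge0$, (c) follows.

Now assume that $\chi$ is bounded, and fix $R>\sup\chi$. The scores $v_a$ belong to the class $\mathcal S_R$ of Lemma 2. They have norm one and a square integrable envelope, so (b) fails by dominated convergence. The computation of Step 3 applies with $N=0$. It gives $\Lambda_{n,H}=O_p(1)$ and $\|\xi_n\|=O_p(1)$, where $\xi_n=\sqrt n\,u_{\hat G_n}$. By Lemma 2 and Taylor's formula,

$$L_n(\hat G_n)=\nu_n\xi_n-\tfrac12\|\xi_n\|^2+o_p(1).\tag{12}$$

Fix $b\notin\operatorname{supp}G_0$ and put $s^*=r_b-1$. Let $h\ge0$ be a test function that vanishes near $\operatorname{supp}G_0$ and has $h(b)=1$. For $\beta\ge1$, consider the event

$$E_n=\Big\{\sup_{s\in\mathcal S_R}|\nu_ns-\beta P(ss^*)|<1\Big\}.$$

The map $s\mapsto\beta P(ss^*)$ belongs to the Cameron–Martin space of the Gaussian limit of $\nu_n$, and hence to the support of its law [Bogachev (1998), Theorem 3.6.1]. Therefore $\liminf\operatorname{Prob}(E_n)>0$.

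Compare (12) with the same expansion for $(1-\beta/\sqrt n)G_0+(\beta/\sqrt n)\delta_b$. On $E_n$ this gives

$$\tfrac12\|\xi_n-\beta s^*\|^2\le\|\xi_n\|+\beta\|s^*\|+o_p(1).$$

Outside an event of vanishing probability, $E_n$ thus implies $\|\xi_n/\beta-s^*\|\le C\beta^{-1/2}$, with $C$ independent of $\beta$. By the last assertion of Lemma 2, for every sufficiently large $\beta$,

$$\liminf_{n\to\infty}\operatorname{Prob}\Big(\sqrt n\int h\,d\hat G_n\ge\beta/2\Big)>0.$$

Every limit law of $\sqrt n\int h\,d(\hat G_n-G_0)$ is therefore concentrated on $[0,\infty)$ and has unbounded support. No normal law has both properties, so (d) and (e) fail. $\square$

**PROOF OF THEOREM 2.** Apply Proposition 1 to an unrestricted and to a restricted near maximizer, obtaining $(\hat\theta_n,N_n)$ and $(\tilde\theta_n,\tilde N_n)$. The redundant parts can be exchanged: $G_{\hat\theta_n}+\tilde N_n$ is admissible in the first problem, and $G_{\tilde\theta_n}+N_n$ in the second. By (6) and (10), these two comparisons give

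$$\ell_n(G_0+N_n)-\ell_n(G_0+\tilde N_n)=o_p(1).$$

The statistic thus equals $2\{L_n(G_{\hat\theta_n})-L_n(G_{\tilde\theta_n})\}+o_p(1)$. Let $\mathcal T$ be the tangent space of the hypothesis at $\theta_0$. By (1) and (11), the statistic is

$$\min_{t\in\mathcal T}\,(t-I^{-1}\Delta_n)^\top I\,(t-I^{-1}\Delta_n)+o_p(1),$$

which converges in law to $\chi^2_m$. $\square$

## 3. Exponential families and location families.

One observation simplifies the verification of M4. If $T<2R^2$, the norm in M4 is at most $2R^2$. If $T\ge2R^2$ and $\chi_T(a)\le R$, then $P[r_a\mathbf 1_{\{r_a>2R^2\}}]\le1/2$, so that

$$\int g_a\wedge f_0\,d\mu=P(r_a\wedge1)\ge\frac1{4R^2}.\tag{13}$$

### 3.1. *One-parameter exponential families.*

Let $g_a(z)=e^{az-\psi(a)}$ with respect to a measure $\mu$ on $\mathbb R$. Suppose that the family is regular, that is, its natural parameter space is an open interval $(\omega_-,\omega_+)$. If the lower or upper end of $\operatorname{supp}\mu$ is an atom, adjoin $a=-\infty$ or $a=+\infty$, respectively, to represent the point mass there. This does not change the supremum of the likelihood. Call the resulting interval $A_{\rm full}$. Let $a_-$ and $a_+$ be the smallest and largest true atoms.

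**COROLLARY 1.** *Let $H>K$, and suppose that $\operatorname{supp}\mu$ has at least $3K+H$ points. Let $A$ be a relatively closed subinterval of $A_{\rm full}$, with the true atoms finite and interior to $A$. Then* M *holds. Properties* (a)–(e) *hold if and only if $A$ is noncompact or contains a real $a$ with*

$$2a-a_+\ge\omega_+\quad\text{or}\quad2a-a_-\le\omega_-.\tag{14}$$

*In particular, for $A=A_{\rm full}$ they hold unless both ends of the support are atoms.*

**REMARK.** The unrestricted MLE thus has the oracle property for Poisson mixtures, and for gamma and negative binomial mixtures with known shape. For binomial mixtures with at least $3K+H-1$ trials it is not asymptotically normal. For exponential distributions with means in a compact interval, the oracle property holds exactly when the interval reaches twice the largest true mean.

**PROOF.** Take $\mathcal Z=\operatorname{supp}\mu$, with endpoints that are not atoms removed.

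*M1.* At a finite endpoint $\omega_\pm$ we have $\psi\to\infty$ by regularity, so $g_a(z)\to0$. As $a\to\pm\infty$, the density converges pointwise to that of the adjoined point mass if there is one, and to zero otherwise. Under $g_{a_k^0}$, Chernoff's bound shows that $\sup_a\log(g_a/g_{a_k^0})(Z)$ exceeds $t$ with probability at most $2e^{-t}$. Since $f_0\ge p_k^0g_{a_k^0}$ for every $k$, the integrability condition follows.

*M2 and M3.* Up to constant factors, $f_0(z)$ is $e^{a_+z}$ for $z\ge0$ and $e^{a_-z}$ for $z\le0$. The integral $\int_{z\ge0}e^{tz}d\mu$ is finite exactly when $t<\omega_+$, and similarly on the left. Hence, for real $a$, $\chi(a)=\infty$ exactly when (14) holds.

If (14) fails, as it does at the true atoms, the reverse inequalities are strict. They survive a small change of $a$, a small increase of the exponent $2$, and multiplication of the integrand by a polynomial. This gives the required envelopes, with the $U_k$ chosen small. If the lower end $z_-$ is an atom, then $g_b(z)\le e^{a_-(z-z_-)}/\mu\{z_-\}\le Cf_0(z)$ for all $b\le a_-$. This proves M2 at $-\infty$, and $+\infty$ is treated in the same way.

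For linear independence, consider a vanishing combination that involves $e\le2$ point masses. Its other terms form an exponential polynomial of total multiplicity at most $3K+H-e$, with at least that many real zeros. Such a function is identically zero, so all coefficients vanish.

*M4.* For real $a$, $\log(pg_a)$ lies in the span of $1$ and $z$. The point masses add at most two one-dimensional families. This proves the VC property.

Let $T\ge2R^2$, and let $b>a_+$ be real with $\chi_T(b)\le R$. By (13), $\int g_b\wedge g_{a_k^0}\,d\mu\ge(4KR^2)^{-1}$ for some $k$. For each $a\in[a_+,b]$ there is $t\in[0,1]$ such that

$$g_a=\frac{g_b^t\,g_{a_k^0}^{1-t}}{\int g_b^t\,g_{a_k^0}^{1-t}\,d\mu}\le4KR^2\,(g_b\vee g_{a_k^0}).$$

Consequently $\|\sup_{a\in[a_+,b]}(r_a\wedge T)\|\le4KR^2(R+1/p_k^0)$. Monotone convergence extends the bound $CR^3$ to the union of these intervals. The same argument applies to the left of $a_-$. On $[a_-,a_+]$ and at the adjoined points, $r_a$ is uniformly bounded. This proves M4.

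Finally, by Lemma 1, $\chi$ is bounded exactly when $A$ is compact and $\chi$ is finite everywhere. $\square$

### 3.2. *Location families.*

**COROLLARY 2.** *Let $g_a(z)=g(z-a)$, where $g$ is the standard normal or a Student density on $\mathbb R^d$, the Cauchy density included, or the logistic density on $\mathbb R$. Let $H>K$. If $A=\mathbb R^d$, the MLE has the oracle property and Theorem* 2 *applies. If $A$ is a closed ball with the true atoms in its interior, the LR is $O_p(1)$ and the MLE is not asymptotically normal.*

**PROOF.** Translate so that $a_1^0=0$. M1 holds because $g$ is bounded, continuous and vanishes at infinity, and $P|\log f_0|<\infty$. For bounded $a$, the functions $|\partial^\alpha g(z-a)|/g(z)$ with $|\alpha|\le3$ are at most $Ce^{C|z|}$ in the normal case and are bounded in the other cases. This gives M2 and the envelopes in M3, and shows that $\chi$ is finite.

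The Fourier transform of a linear relation in M3 has the form $\hat g(t)\sum_jQ_j(t)e^{it\cdot b_j}=0$, with polynomials $Q_j$ and distinct $b_j$. Since $\hat g\ne0$ near the origin, all $Q_j$ vanish.

In each case, a fixed monotone transformation maps the functions $pg_a$ into a finite-dimensional vector space. One may take the logarithm, a negative power and the reciprocal, respectively. This gives the VC property.

Let $\tau(t)=\int_{|z|\ge t}g$ and $c=\max_k|a_k^0|$. Splitting the integral at $|z|=|a|/2$ gives $\int g_a\wedge f_0\le2\tau(|a|/2-c)$. So (13) forces $|a|\le\rho$, where $\rho$ is $C\sqrt{\log R}$, $R^C$ and $C\log R$ in the three cases. The corresponding bounds on $\sup_{|a|\le\rho}g(z-a)/g(z)$ are $e^{\rho|z|}$, $C(1+\rho)^C$ and $e^\rho$. Each has $L^2(P)$ norm polynomial in $R$, which proves M4.

By Lemma 1, $\chi$ is unbounded on $\mathbb R^d$ and bounded on a ball. Theorem 1 completes the proof. $\square$

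## 4. Conclusion.

Under the conditions M, an overfitted mixture has either a bounded LR and a nonnormal MLE, or a divergent LR and an MLE with the oracle property. Fukumizu's condition separates the two cases. In the second, the divergent part of the likelihood cancels from tests on the $K$ heaviest components.

The results concern global maximizers at a fixed true distribution. They give no rate for the normal approximation, which may be slow when the LR grows like $\log\log n$. Nonnegativity of the weights is used in Step 2 of Proposition 1, so perceptrons with output weights of both signs are not covered.

## APPENDIX

### Lemmas used in Section 2.

We use the standard permanence properties of VC and Donsker classes [van der Vaart and Wellner (1996), Sections 2.6 and 2.10]. By continuity in the parameters, the suprema over parametric classes below reduce to countable ones. Put $A_R=\{a\mid\chi(a)\le R\}$ and $\kappa(0,a)=\chi(a)$.

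**LEMMA 1.** *Assume* M1–M3.

(i) *The map $\chi:A\to[1,\infty]$ is continuous, and each $A_R$ is compact.*

(ii) *If $p_m\to0$ and $\chi(a_m)\to\infty$, then $\kappa(p_m,a_m)\to\infty$.*

(iii) *If $G_n\in\mathcal G_H$ and $L_n(G_n)\ge-o_p(1)$, then $G_n\to G_0$ weakly, in probability.*

**PROOF.** Fatou's lemma makes $\chi$ lower semicontinuous, and M2 makes it continuous where it is finite. Let $\bar A$ be the one-point compactification of $A$, with $g_\infty=0$, or $A$ itself if $A$ is compact.

Suppose that $a_m\to\infty$ and $0\le p_m\to0$. For every $M$, bounded convergence gives $P[r_{a_m}\mathbf 1_{\{r_{a_m}\le M\}}]\to0$. Hence

$$\kappa(p_m,a_m)^2\ge\frac M{1+p_mM}\,P[r_{a_m}\mathbf 1_{\{r_{a_m}>M\}}]\to M,$$

and so $\kappa(p_m,a_m)\to\infty$. Taking $p_m=0$ completes (i). If instead $a_m\to a\in A$ and $\chi(a_m)\to\infty$, then $\chi(a)=\infty$, and Fatou's lemma gives $\kappa(p_m,a_m)\to\infty$. Passing to convergent subsequences in $\bar A$ proves (ii).

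For (iii), parameterize the weights and atoms by the product of the simplex and $\bar A^H$. On this compact space, $\log(f_G/f_0)(z)$ is upper semicontinuous and has an integrable upper bound. Its expectation is negative unless $f_G=f_0$, which by M3 requires $G=G_0$. The consistency argument of Wald (1949) applies. $\square$

The next lemma is a version of the known local geometry of compact mixtures; compare Chen (1995) and Gassiat and van Handel (2014). Let $\mathcal M_R$ be the set of finite measures supported on at most $H$ points of $A_R$.

**LEMMA 2.** *Assume* M, *and let $U\subset A_R$. The class*

$$\mathcal S_R=\{u_G/\|u_G\|\mid G\in\mathcal M_R,\ G\ne G_0\}$$

*is $P$-Donsker, has an envelope in $L^{2+}$, and satisfies $\sup_{s\in\mathcal S_R}|P_ns^2-1|=o_p(1)$.*

*Further, let $b\in A_R\setminus\operatorname{supp}G_0$, and let $h$ be a test function vanishing near $\operatorname{supp}G_0$ with $h(b)=1$. There is $\epsilon>0$ such that $G\in\mathcal M_R$, $0<t\le\epsilon$ and $\|u_G/t-(r_b-1)\|\le\epsilon$ imply $\int h\,dG\ge t/2$.*

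**PROOF.** Consider

$$\mathcal D=\{r_a\mid a\in A_R\}\cup\{\partial^\alpha r_a\mid a\in U,\ |\alpha|\le2\}.$$

By M2, M3 and compactness, $\mathcal D$ has an envelope in $L^{2+}$. Its first part is VC-subgraph, and its second part is Lipschitz in a bounded Euclidean parameter. So $\mathcal D$ is Donsker. The same is true of its symmetric convex hull $\mathcal C$, enlarged by simultaneous pointwise and $L^2(P)$ limits of sequences.

Take any sequence $G_m=\sum_{j\le H}p_{jm}\delta_{a_{jm}}\ne G_0$ in $\mathcal M_R$, and pass to a subsequence with $a_{jm}\to a_j$. Let $J_k=\{j\mid a_j=a_k^0\}$, let $J_0$ contain the other indices, and put $d_{jm}=a_{jm}-a_k^0$ for $j\in J_k$. Define

$$\tau_m=\sum_{J_0}p_{jm}+\sum_{k=1}^K\Big\{\Big|\sum_{J_k}p_{jm}-p_k^0\Big|+\Big|\sum_{J_k}p_{jm}d_{jm}\Big|+\sum_{J_k}p_{jm}|d_{jm}|^2\Big\}>0.$$

Taylor's formula with integral remainder gives $u_{G_m}\in C\tau_m\mathcal C$ for large $m$. Along a further subsequence, $u_{G_m}/\tau_m$ converges in $L^2(P)$ to

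$$\sum_{J_0}\pi_jr_{a_j}+\sum_k\Big\{\alpha_kr_{a_k^0}+\beta_k^\top\nabla r_{a_k^0}+\tfrac12\operatorname{tr}(\Gamma_k\nabla^2r_{a_k^0})\Big\}.\tag{15}$$

Here $\pi_j=\lim p_{jm}/\tau_m\ge0$, each $\Gamma_k$ is positive semidefinite, and

$$\sum_{J_0}\pi_j+\sum_k(|\alpha_k|+|\beta_k|+\operatorname{tr}\Gamma_k)=1.$$

By M3, (15) is nonzero, so $\tau_m=O(\|u_{G_m}\|)$. There is therefore no sequence with $u_{G_m}/\|u_{G_m}\|\notin m\mathcal C$ for all $m$, and $\mathcal S_R$ lies in a fixed multiple of $\mathcal C$. This gives the Donsker property and the envelope. The squares of such a class are Glivenko–Cantelli [van der Vaart and Wellner (1996), Lemma 2.10.14].

If the last assertion failed, there would be $t_m\to0$ and $G_m$ with $u_{G_m}/t_m\to r_b-1$ and $\int h\,dG_m<t_m/2$. Along a subsequence as above, $\tau_m/t_m\to c\in(0,\infty)$. In particular $\tau_m\to0$, so each $J_k$ is nonempty and $|J_0|\le H-1$. Now $c$ times (15) equals $r_b-\sum_kp_k^0r_{a_k^0}$, and M3 gives $c\sum_{J_0}\pi_j\delta_{a_j}=\delta_b$. Hence $\int h\,dG_m/t_m\to1$, a contradiction. $\square$

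**LEMMA 3.** *Assume* M. *Fix $\eta\in(0,1)$ and a nonnegative $F\in L^q(P)$ with $2<q<\infty$, and put $\gamma=1-2/q$. There are random variables $B_n=O_p(1)$ such that, simultaneously for all $(p,a)\in(0,1]\times A$ with $y(p,a)\ge1$,*

$$n|(P_n-P)w^i|\le\tfrac14y^2+B_n\kappa^\eta\qquad(i=1,2),\tag{16}$$

$$\sqrt n\,P_n(Fw)\le B_n(y+\kappa^\eta)\kappa^{-\gamma}.\tag{17}$$

**PROOF.** We combine Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) with Talagrand's inequality [Bousquet (2002)], in the following form. Let $\mathcal W$ be a VC-subgraph class of $[0,1]$-valued functions with envelope $E\le1$ and $\sup_{w\in\mathcal W}Pw^2\le\sigma^2$. Put $L=1+\log^+(\|E\|/\sigma)$. With probability at least $1-e^{-x}$,

$$\sup_{w\in\mathcal W}n|(P_n-P)w|\le C\Big\{\sqrt{n\sigma^2(L+x)}+L+x\Big\},\tag{18}$$

where $C$ depends only on the VC index.

By M4, the functions $w_{p,a}$ form a VC-subgraph class, and so do their squares. For integers $j,k\ge0$, consider the pairs $(p,a)$ with

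$$2^j\le y^2<2^{j+1},\qquad2^{k-1}\le\kappa<2^k.$$

These sets cover all pairs with $y\ge1$. On a nonempty one, $p_*\le p\le3p_*$, where $p_*=2^{j/2-k}/\sqrt n$. With $T=1/p_*$ we have

$$w\le3p_*(r_a\wedge T),\qquad \chi_T(a)^2\le3\chi_{1/p}(a)^2\le6\kappa^2\le4^{k+2}.$$

Take $\sigma^2=2^{j+1}/n$, as (5) permits. Since $p_*\le\sigma$, M4 gives $L\le C2^{\eta k}$. The same envelope and variance bound serve for $w^2$.

Apply (18) with $x=M+j+k$. Its right side is at most

$$\tfrac182^j+C'(M+j+2^{\eta k})\le\tfrac142^j+C''(M+2^{\eta k}).$$

The exceptional probabilities, summed over $i$, $j$ and $k$, are at most $6e^{-M}$. Since $2^{\eta k}\le2\kappa^\eta$, this proves (16).

By (5), $y\ge1$ implies $np\ge y^2\ge1$ and $\kappa\le\sqrt n$. Therefore (5) and (16) give, uniformly,

$$\sqrt n\,P_nw\le O_p(1)\frac{y+\kappa^\eta}\kappa,\qquad nP_nw^2\le O_p(1)(y+\kappa^\eta)^2.$$

Hölder's inequality in the form

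$$P_n(Fw)\le(P_nF^q)^{1/q}(P_nw)^\gamma(P_nw^2)^{1/q}$$

now yields (17), after enlarging $B_n$. $\square$
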